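\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}

\title{An Elementary Proof of the Riccati Conditions \\ for Measurement-Feedback Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Goel and Hassibi used a pair of Riccati equations to decide when a measurement-feedback controller can keep its regret against the optimal noncausal controller uniformly below a given multiple of the disturbance energy. Their proof performs two spectral factorizations and then quotes the $H_\infty$ measurement-feedback theorem. We give a short time-domain proof of their criterion and their controller which uses no result from $H_\infty$ theory. Sufficiency is the sum of three completions of squares, and necessity comes from a disturbance which hides its past from the controller. We assume detectability from the cost and stabilizability from each of the control and the disturbance; the last hypothesis is absent from the original statement, but cannot simply be dropped. The same proof covers the companion theorem on pathlength. We show that the conditions of that theorem can never hold, and give a corrected criterion.
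\end{abstract}

\section{Introduction}

The \textit{regret} of a causal controller is the amount by which its cost exceeds that of a clairvoyant controller which knows the whole disturbance in advance. Goel and Hassibi \cite{gh} studied regret when the causal controller sees only noisy measurements of the state. Their main result \cite[Theorem 4]{gh} says that regret can be held uniformly below $\gamma^2$ times the disturbance energy exactly when two Riccati equations in a synthetic system have stabilizing, positive semidefinite solutions satisfying inertia and coupling conditions. It also gives a controller. The proof builds the synthetic system by a Youla parameterization and two spectral factorizations. The Riccati conditions and the controller, which account for most of the difficulty, are then taken from the $H_\infty$ measurement-feedback theorem \cite[Theorem 13.3.5]{hsk}.

In this paper we prove the entire statement directly, under the stabilizability and detectability assumptions of Section \ref{prelim-sec}. The only control-theoretic result we quote is the solvability of the ordinary LQR Riccati equation, which is needed even to define the synthetic system. The proof has three steps. The first reaches the synthetic system by two telescoping sums. A reader who grants the $H_\infty$ theorem, as earlier proofs do, can stop there. The second verifies the controller by evaluating one completion of squares at two points, the true state and the estimation error. The third obtains the estimation equation and the coupling condition from a single inequality; it needs neither duality nor linearity of the controller.

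We then turn to regret bounded by pathlength \cite[Theorem 5]{gh}. Only the first step changes. We find, however, that a strict pathlength bound never holds uniformly, and we characterize the non-strict bound instead.

\section{Related Work}

Full-information regret was bounded by energy in \cite{gh-estimation, sabag} and by pathlength in \cite{gh-pathlength}. The papers \cite{gh-nehari, hajar} treat measurement feedback against a weaker benchmark, by a reduction to the Nehari problem. The work closest to ours, after \cite{gh}, is that of Liu and Seiler \cite{liu}, who allow more general plants. They find the noncausal controller by completing squares, compute a spectral factor of its cost, and then call on existing $H_\infty$ synthesis results. The synthetic system and the idea of our first step belong to \cite{gh}, and Lemma \ref{benchmark-lemma} is a time-domain proof of a formula used there.

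Our second and third steps prove the classical two-Riccati theorem, which is due in continuous time to Doyle, Glover, Khargonekar and Francis \cite{dgkf}; see \cite{basar, hsk, stoorvogel} for discrete time. We borrow several ideas from that literature. The division of the cost into a past and a future part, and the resulting controller, come from Whittle \cite{whittle} and Ba\c{s}ar and Bernhard \cite{basar}. The open-loop max-min construction of the control Riccati solution follows \cite{tadmor, stoorvogel}, and its description by stationary trajectories is in the spirit of \cite{ionescu}. Cancelling the measurement is a standard device in necessity proofs (see, e.g., \cite{knp}), and the cost of the past is Willems' required supply \cite{willems}. Our contribution is the short route through these ideas. The usual derivation transforms the plant using the control Riccati solution, solves an estimation problem for the new plant, and converts the resulting Riccati equation into the one in the statement. We avoid all three operations.

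\section{Preliminaries} \label{prelim-sec}

We study the system
$$x_{t+1} = Ax_t + B_u u_t + B_w w_t, \qquad y_t = Cx_t + v_t,$$
with $x_t \in \mathbb{R}^n$, $u_t \in \mathbb{R}^m$, $w_t \in \mathbb{R}^p$, $v_t \in \mathbb{R}^r$, and cost $\|Lx\|^2 + \|u\|^2$, where $L \in \mathbb{R}^{n \times n}$. Here $\|\cdot\|$ is the $\ell_2$ norm and $|\cdot|$ is the Euclidean norm. We write $X[x] = x^*Xx$, and $x, x^+$ for $x_t, x_{t+1}$. A matrix is \textit{stable} if its spectral radius $\rho$ is less than one. We assume that
\begin{equation} \label{assumption}
(A, B_u) \text{ and } (A, B_w) \text{ are stabilizable, and } (A, L) \text{ is detectable.}
\end{equation}
The hypotheses on $B_u$ and $L$ are those of \cite{gh}. The one on $B_w$ is discussed in Remark \ref{assumption-remark}.

Disturbances are sequences in $\ell_2(\mathbb{Z})$ which vanish before some time, and the system is at rest until then. A \textit{causal controller} $\pi$ is any rule which determines $u_t$ from $(y_s)_{s \le t}$ and returns zero as long as all measurements have been zero. Its cost is $J(\pi, w, v)$. This class contains the causal linear controllers of \cite{gh}, for which our bounds extend by continuity to all of $\ell_2(\mathbb{Z})$. The optimal noncausal cost $J(\pi_0, w)$ is the least cost of a pair $(x, u) \in \ell_2(\mathbb{Z})$ which obeys the dynamics. In \cite{gh}, a strict regret bound is identified with a strict bound on an operator norm. Accordingly, a strict regret bound here always means one which holds \textit{uniformly}: the two sides differ by at least $\eps(\|w\|^2 + \|v\|^2)$ for some $\eps > 0$ and all $w, v$.

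We use discrete algebraic Riccati equations (DAREs) as completions of squares. Let $X, Q, R$ be symmetric and put $\Sigma = R + B^*XB$. Comparing coefficients shows that
\begin{equation} \label{square}
Q[x] + R[a] + X[Ax + Ba] - X[x] = \Sigma[a + Kx] \quad \text{for all } x, a
\end{equation}
if and only if $\Sigma K = B^*XA$ and $X = A^*XA + Q - K^*\Sigma K$. If $Q \succeq 0$, $R \succ 0$, $(A, B)$ is stabilizable and $(A, Q^{1/2})$ is detectable, then exactly one solution makes $A - BK$ stable, and it has $X \succeq 0$ \cite[Appendix E]{ksh}. This fact provides $P_1, P_2 \succeq 0$ with
\begin{align*}
P_1 &= AP_1A^* + B_uB_u^* - K_1\Sigma_1K_1^*, & \Sigma_1 &= I + LP_1L^*, & K_1 &= AP_1L^*\Sigma_1^{-1}, \\
P_2 &= \widetilde{A}^*P_2\widetilde{A} + L^*\Sigma_1^{-1}L - K_2^*\Sigma_2K_2, & \Sigma_2 &= \gamma^2 I + B_w^*P_2B_w, & K_2 &= \Sigma_2^{-1}B_w^*P_2\widetilde{A},
\end{align*}
where $\widetilde{A} = A - K_1L$ and $\widetilde{A} - B_wK_2$ are stable. The synthetic system of \cite{gh} at level $\gamma > 0$ is
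\begin{equation} \label{synthetic}
\begin{gathered}
\widehat{A} = \begin{bmatrix} A & -B_wK_2 \\ 0 & \widetilde{A} - B_wK_2 \end{bmatrix}, \quad
\widehat{B}_u = \begin{bmatrix} B_u \\ 0 \end{bmatrix}, \quad
\widehat{B}_w = \begin{bmatrix} B_w \\ B_w \end{bmatrix}\Sigma_2^{-1/2}, \\
\widehat{C} = \begin{bmatrix} \gamma C & 0 \end{bmatrix}, \quad
\widehat{L} = \begin{bmatrix} L & 0 \end{bmatrix}.
\end{gathered}
\end{equation}

\section{Regret bounded by energy} \label{energy-sec}

We now prove \cite[Theorem 4]{gh}. The guiding observation is that $P_c$ measures what an adversary can gain from a state, while $P_e^{-1}$ measures what it must pay to reach that state unobserved. The coupling condition says that the price exceeds the gain. In the statement we have corrected misprints in $K_e$ and $R_e$, and restored the factor $\gamma$ on $y_t$ which the proof in \cite{gh} prescribes.

\begin{theorem} \label{energy-thm}
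Assume (\ref{assumption}), fix $\gamma > 0$, and put $\widehat{B} = \begin{bmatrix} \widehat{B}_u & \widehat{B}_w \end{bmatrix}$ and $\widehat{H} = \begin{bmatrix} \widehat{C}^* & \widehat{L}^* \end{bmatrix}^*$. Some causal controller $\pi$ satisfies
\begin{equation} \label{regret}
J(\pi, w, v) - J(\pi_0, w) < \gamma^2(\|w\|^2 + \|v\|^2)
\end{equation}
uniformly if and only if the control and estimation DAREs
\begin{align*}
P_c &= \widehat{A}^*P_c\widehat{A} + \widehat{L}^*\widehat{L} - K_c^*R_cK_c, & R_c &= \diag(I_m, -I_p) + \widehat{B}^*P_c\widehat{B}, & K_c &= R_c^{-1}\widehat{B}^*P_c\widehat{A}, \\
P_e &= \widehat{A}P_e\widehat{A}^* + \widehat{B}_w\widehat{B}_w^* - K_eR_eK_e^*, & R_e &= \diag(I_r, -I_n) + \widehat{H}P_e\widehat{H}^*, & K_e &= \widehat{A}P_e\widehat{H}^*R_e^{-1}
\end{align*}
admit solutions $P_c, P_e \succeq 0$ with the following properties:
\begin{enumerate}
\item $\widehat{A} - \widehat{B}K_c$ is stable;
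\item $R_c$ has the inertia of $\diag(I_m, -I_p)$;
\item $\widehat{A} - K_e\widehat{H}$ is stable;
\item $R_e$ has the inertia of $\diag(I_r, -I_n)$;
\item $\rho(P_cP_e) < 1$.
\end{enumerate}
In that case, let $K_u$ and $K_w$ be the first $m$ and last $p$ rows of $K_c$, and put $P = P_e(I - P_cP_e)^{-1}$ and $\Gamma = P\widehat{C}^*(I + \widehat{C}P\widehat{C}^*)^{-1}$. Then (\ref{regret}) is achieved by the controller with state $\xi_t \in \mathbb{R}^{2n}$ given by
\begin{equation} \label{controller}
\bar{x}_t = \xi_t + \Gamma(\gamma y_t - \widehat{C}\xi_t), \qquad u_t = -K_u\bar{x}_t, \qquad \xi_{t+1} = (\widehat{A} - \widehat{B}_wK_w)\bar{x}_t + \widehat{B}_uu_t.
\end{equation}
\end{theorem}

The proof uses two short lemmas, which are proved in the Appendix. One evaluates the noncausal cost, and the other rewrites the estimation DARE as a minimization.

\begin{proof}
\textit{Step 1: Passing to the synthetic system.}
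Let $\eta^+ = \widetilde{A}\eta + B_ww$, starting from rest, and put $\widehat{w} = \Sigma_2^{1/2}(w + K_2\eta)$ and $\widehat{v} = \gamma v$. Lemma \ref{benchmark-lemma} gives $J(\pi_0, w) = \sum_t \Sigma_1^{-1}[L\eta_t]$. Summing the identity (\ref{square}) for $P_2$ along $(\eta, w)$ therefore yields
$$J(\pi_0, w) + \gamma^2(\|w\|^2 + \|v\|^2) = \|\widehat{w}\|^2 + \|\widehat{v}\|^2.$$
Substituting $w = \Sigma_2^{-1/2}\widehat{w} - K_2\eta$ shows that $(x, \eta)$ is the state of (\ref{synthetic}) with disturbances $\widehat{w}, \widehat{v}$ and measurement $\gamma y$. Since $\widetilde{A}$ and $\widetilde{A} - B_wK_2$ are stable, $w \mapsto \widehat{w}$ is a bounded bijection of the disturbances with bounded inverse. Hence (\ref{regret}) holds uniformly if and only if, for some $\eps > 0$ and all $\widehat{w}, \widehat{v}$,
\begin{equation} \label{gain}
J(\pi, w, v) \le (1 - \eps)(\|\widehat{w}\|^2 + \|\widehat{v}\|^2).
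\end{equation}
The synthetic system inherits (\ref{assumption}), because $\widehat{A}$ is block triangular with a stable second diagonal block, and a feedback through $\widehat{B}_w$ turns it into $\diag(A, \widetilde{A})$. For the rest of the proof we work in this system and \textit{drop the hats}; $x$ and $y$ denote its state and measurement. Put $N = C^*C - L^*L$.

\medskip
\textit{Step 2: Sufficiency.}
Let $\cR$ be the range of $P_e$ and $\Pi$ its pseudo-inverse. By Lemma \ref{estimation-lemma}, we have $\cR = A\cR + \ran B_w$, the form $\Pi + N$ is positive definite on $\cR$, and
\begin{equation} \label{bellman}
\Pi[e] = \min\left\{ (\Pi + N)[f] + |b|^2 \;:\; f \in \cR, \ Af + B_wb = e \right\} \quad \text{for } e \in \cR.
\end{equation}
The minimizer is $f = \Psi e$, $b = B_w^*\Pi e$, where $\Psi$ is stable. Write $P_e = SS^*$ with $S$ injective. Condition 5 says that $I - S^*P_cS \succ 0$, that is, $\Theta = \Pi - P_c$ is positive definite on $\cR$. Since $P = S(I - S^*P_cS)^{-1}S^*$, the form $\Theta$ is the inverse of $P$ on $\cR$.

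Run the controller (\ref{controller}) and define
$$e = x - \xi, \qquad \nu = y - C\xi = Ce + v, \qquad f = x - \bar{x} = e - \Gamma\nu, \qquad b = w + K_w\bar{x}.$$
Then $e^+ = Af + B_wb$, so $e$ and $f$ remain in $\cR$. We complete three squares. First, the right side of (\ref{square}) for $P_c$ depends only on $(u, w) + K_cx$, and this vector equals $(0, b) + K_cf$. The left side therefore takes the same value at $(x, u, w)$ and at $(f, 0, b)$:
\begin{equation} \label{first}
|Lx|^2 + |u|^2 - |w|^2 + P_c[x^+] - P_c[x] = |Lf|^2 - |b|^2 + P_c[e^+] - P_c[f].
\end{equation}
Second, expanding about the minimizer in (\ref{bellman}) gives
\begin{equation} \label{second}
(\Pi + N)[f] + |b|^2 = \Pi[e^+] + \sigma, \qquad \sigma = (\Pi + N)[f - \Psi e^+] + |b - B_w^*\Pi e^+|^2.
\end{equation}
Third, $\Gamma\nu$ is the least-squares minimizer of $e \mapsto \Theta[e] + |\nu - Ce|^2$ on $\cR$, and expanding about it gives
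\begin{equation} \label{third}
\Theta[e] + |v|^2 = \Theta[f] + |Cf|^2 + \tau, \qquad \tau = (I + CPC^*)^{-1}[\nu].
\end{equation}
With $V = P_c[x] + \Theta[e] \ge 0$, the identities (\ref{first})--(\ref{third}) combine to
\begin{equation} \label{storage}
|Lx|^2 + |u|^2 + \sigma + \tau + V^+ - V = |w|^2 + |v|^2.
\end{equation}
Summing over time, we see that $e$ is a bounded sequence and that the cost is at most $\|w\|^2 + \|v\|^2 - s^2$, where $s^2 = \sum_t(\sigma_t + \tau_t)$.

To obtain (\ref{gain}) it suffices to show that $w$ and $v$ have norm $O(s)$, with a constant depending only on the system. This is true of $\nu$, $f - \Psi e^+$ and $b - B_w^*\Pi e^+$ by the definition of $s$. Now
\begin{equation} \label{recursions}
\xi^+ = (A - BK_c)(\xi + \Gamma\nu), \qquad e = \Psi e^+ + (f - \Psi e^+) + \Gamma\nu.
\end{equation}
The first recursion is stable forward in time. The second is stable backward in time, and $e$ is bounded. Thus $\xi$ and $e$ have norm $O(s)$, and so do $\bar{x}$, $b$, $w = b - K_w\bar{x}$ and $v = \nu - Ce$.

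\medskip
\textit{Step 3: Necessity.}
Choose $K$ with $A - KL$ stable. Writing $x^+ = (A - KL)x + KLx + B_uu + B_ww$ shows that every trajectory which starts from rest obeys
\begin{equation} \label{detect}
\|x\|^2 \le c\,(\|Lx\|^2 + \|u\|^2 + \|w\|^2)
\end{equation}
for a fixed $c$. If $\pi$ satisfies (\ref{gain}), then after decreasing $\eps$ its closed-loop trajectories obey
\begin{equation} \label{margin}
\|Lx\|^2 + \|u\|^2 - \|w\|^2 - \|v\|^2 \le -\eps(\|x\|^2 + \|w\|^2).
\end{equation}

We first construct $P_c$. A \textit{path} is an $\ell_2$ solution $(x, u, w)$ of the dynamics on $t \ge 0$, and its \textit{value} is $q = \|Lx\|^2 + \|u\|^2 - \|w\|^2$. Given $(x_0, w)$, a stabilizing state feedback supplies a path which depends linearly and boundedly on them. On paths with $x_0 = 0$ and $w = 0$, the form $q$ is uniformly positive by (\ref{detect}). So there is a unique path $h(x_0, w)$ of least value, again linear and bounded in $(x_0, w)$. Comparing it with the response of $\pi$ when $v = 0$, we get $q(h(0, w)) \le -\eps\|w\|^2$ from (\ref{margin}). Hence $w \mapsto q(h(x_0, w))$ is uniformly concave and has a unique maximizer, linear in $x_0$. Call the resulting path $h(x_0)$ and define
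$$P_c[x_0] = q(h(x_0)) \ge q(h(x_0, 0)) \ge 0.$$

Every path from $0$ is the sum of some $h(0, w)$ and a path from $0$ with zero disturbance. The first-order conditions of the two optimizations therefore say that $h(x_0)$ is the \textit{only} path from $x_0$ which is $q$-orthogonal to all paths from $0$. A path from $0$ remains one when delayed by a step, so the tail of $h(x_0)$ has the same property and must be $h(x_1)$. Thus $h$ is generated by a constant feedback $(u, w) = -K_cx$, and $A - BK_c$ is stable because paths lie in $\ell_2$. Now consider the path from $x$ which applies an input $a = (u, w)$ once and then follows $h$. It is the $q$-orthogonal sum of $h(x)$ and the path of the same kind from $0$ with first input $a + K_cx$. Taking values,
$$|Lx|^2 + |u|^2 - |w|^2 + P_c[Ax + Ba] = P_c[x] + R_c[a + K_cx].$$
By (\ref{square}) this is the control DARE, once we know that $R_c$ is invertible; we check this last.

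We next construct $P_e$. A \textit{history} is a trajectory up to time $0$ which starts from rest and has $u = 0$. The endpoints $x_0$ of histories fill the reachable subspace $\cR$ of $(A, B_w)$, which satisfies $\cR = A\cR + \ran B_w$. Play the disturbance of a history against $\pi$, with $v_t = -Cx_t$ for $t < 0$. The controller sees only zeros and does nothing. From time $0$ on, play the disturbance of $h(x_0)$ with $v = 0$. The resulting path has value at least $P_c[x_0]$, so (\ref{margin}) gives
\begin{equation} \label{key}
\sum_{t < 0}\left(|w_t|^2 + N[x_t]\right) \ge P_c[x_0] + \eps\sum_{t \le 0}|x_t|^2.
\end{equation}

For $\theta \in \{0, \eps\}$ and $e \in \cR$, let $\Pi_\theta[e]$ be the infimum of $\sum_{t<0}(|w_t|^2 + (N - \theta I)[x_t])$ over histories ending at $e$. This is the infimum of a nonnegative quadratic form over the fibers of a linear map, and so is itself a quadratic form. Splitting off the last step of a history, we find
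\begin{equation} \label{bellman-theta}
\Pi_\theta[e] = \inf\left\{ (\Pi_\theta + N - \theta I)[f] + |b|^2 \;:\; f \in \cR, \ Af + B_wb = e \right\}.
\end{equation}
Put $\Pi = \Pi_0$. On $\cR$ we have $\Pi \succeq \Pi_\eps \succeq P_c + \eps I$ by (\ref{key}). Taking $b = 0$ in (\ref{bellman-theta}) then gives $\Pi + N \succeq \Pi_\eps + N \succeq \eps I$ on $\cR$. Let $P_e$ be the inverse of $\Pi$ on $\cR$ and zero on $\cR^\perp$. By Lemma \ref{estimation-lemma}, it satisfies the estimation DARE and condition 4. Condition 5 is the inequality $\Pi \succ P_c$ on $\cR$.

For condition 3, insert the minimizer for $\theta = 0$ into (\ref{bellman-theta}) for $\theta = \eps$ and subtract:
$$(\Pi - \Pi_\eps)[e] \ge (\Pi - \Pi_\eps)[\Psi e] + \eps|\Psi e|^2.$$
Iterating gives $\sum_k |\Psi^ke|^2 < \infty$, so $\Psi$ is stable. Also $A$ is stable modulo $\cR$, since $(A, B_w)$ is stabilizable. Lemma \ref{estimation-lemma} now gives condition 3. Finally, $(P_c + \eps I)[B_wb] \le \Pi[B_wb] \le |b|^2$ for all $b$, so $B_w^*P_cB_w \prec I$. The two diagonal blocks of $R_c$ are thus positive and negative definite, respectively. This proves condition 2 and the invertibility of $R_c$.
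\end{proof}

\begin{remark} \label{assumption-remark}
Some hypothesis on $(A, B_w)$ is needed. Take $A = 2$, $B_w = 0$, $B_u = C = L = 1$ and $\gamma \le 1$. The zero controller has no regret. Yet condition 3 would force $e = (1, 0) \in \cR$, and (\ref{bellman}) would give $4\Pi[e] \le \Pi[e] + \gamma^2 - 1$, which is impossible.

If one admits only finite-dimensional, internally stabilizing LTI controllers, it is enough that $(A, B_w)$ have no uncontrollable mode on the unit circle. In Step 3, take as histories all $\ell_2$ trajectories up to time $0$ with $u = 0$. Inequality (\ref{key}) persists, because a stable loop has a unique $\ell_2$ response. The space $\cR$ now also contains the spectral subspace of $A$ for $|z| > 1$, so $A$ is again stable modulo $\cR$. To see that (\ref{controller}) is internally stabilizing, set $w = v = 0$ in Step 2. Modulo $\cR$, the error $e$ evolves under $A$, which is stable there by condition 3. On the invariant subspace $e \in \cR$, (\ref{storage}) and (\ref{recursions}) give $\xi, e \in \ell_2$ from every initial state.
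\end{remark}

\section{Regret bounded by pathlength} \label{pathlength-sec}

We return to the original system and let $(Dw)_t = w_t - w_{t-1}$. The obstacle here is that regret is nonnegative, while a slowly varying $w$ has little pathlength relative to its energy. We therefore consider, for $\delta \ge 0$, the bound
$$W_\delta(w, v) = \gamma^2(\|Dw\|^2 + \|v\|^2) + \delta(\|w\|^2 + \|v\|^2).$$
Put $\omega_t = -w_{t-1}$. The state $\zeta = (\eta, \omega)$ obeys $\zeta^+ = A'\zeta + B'w$, where $A' = \diag(\widetilde{A}, 0)$ and $B' = \begin{bmatrix} B_w^* & -I \end{bmatrix}^*$. Redefine $P_2, K_2, \Sigma_2$ by requiring that $A' - B'K_2$ be stable and that
\begin{equation} \label{path-square}
\Sigma_1^{-1}[L\eta] + \gamma^2|w + \omega|^2 + \delta|w|^2 + P_2[\zeta^+] - P_2[\zeta] = \Sigma_2[w + K_2\zeta], \qquad \Sigma_2 \succ 0.
\end{equation}
These matrices exist when $\delta > 0$. Indeed, with $\kappa = \gamma^2/(\gamma^2 + \delta) < 1$, the substitution $a = w + \kappa\omega$ puts (\ref{path-square}) in the form (\ref{square}), with $Q \succeq 0$, $R \succ 0$ and a stable state matrix. Form the synthetic system (\ref{synthetic}) with $A', B'$ in place of $\widetilde{A}, B_w$ in the second block rows, and replace $\gamma$ by $\sqrt{\gamma^2 + \delta}$ in $\widehat{C}$ and in (\ref{controller}). We call the Riccati conditions of Theorem \ref{energy-thm} for this system the \textit{$\delta$-conditions}. The case $\delta = 0$ of part (a) below is \cite[Theorem 5]{gh}.

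\begin{theorem} \label{pathlength-thm}
Assume (\ref{assumption}) and fix $\gamma > 0$.
\begin{enumerate}
\item[(a)] Let $\delta > 0$, or let $\delta = 0$ and suppose the matrices in (\ref{path-square}) exist. Some causal controller has regret uniformly less than $W_\delta$ if and only if the $\delta$-conditions hold, and then (\ref{controller}) is such a controller.
\item[(b)] For $\delta = 0$, neither side of this equivalence ever holds.
\item[(c)] Some causal controller, not necessarily finite-dimensional, has regret at most $W_0$ if and only if the $\delta$-conditions hold for every $\delta > 0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $\widehat{w} = \Sigma_2^{1/2}(w + K_2\zeta)$ and $\widehat{v} = \sqrt{\gamma^2 + \delta}\,v$. Summing (\ref{path-square}) gives $J(\pi_0, w) + W_\delta = \|\widehat{w}\|^2 + \|\widehat{v}\|^2$. The rest of the proof of Theorem \ref{energy-thm} is unchanged.

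(b) A trajectory of finite cost lies in $\ell_2$ by detectability, so regret is nonnegative. A uniform bound with $v = 0$ would thus give $\eps\|w\|^2 \le \gamma^2\|Dw\|^2$. This fails when $w$ is a nonzero constant on a long interval and zero elsewhere.

(c) Regret at most $W_0$ is uniformly less than $W_\delta$, so necessity follows from (a). Conversely, let $\pi_\delta$ be the LTI controller (\ref{controller}) for $0 < \delta \le 1$, and let $Y_\delta$ be its closed-loop map from $v$ to $u$. Setting $w = 0$ gives $\|Y_\delta\|^2 \le \gamma^2 + 1$, so the impulse responses of $Y_\delta$ converge termwise along some sequence $\delta \to 0$. We have $\pi_\delta = (I + Y_\delta U)^{-1}Y_\delta$, where $U$ is the strictly causal map from $u$ to $Cx$. Hence the impulse responses of $\pi_\delta$ converge termwise to that of a causal controller $\pi$. For fixed $(w, v)$ the closed-loop signals converge at each time, and Fatou's lemma gives $J(\pi, w, v) \le J(\pi_0, w) + W_0$.
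\end{proof}

The non-strict bound in (c) can be attained. Take $A = 0$ and $B_u = B_w = C = L = 1$, so that $J(\pi_0, w) = \frac{1}{2}\|w\|^2$. The controller $u_t = -\frac{1}{2}(y_t - u_{t-1})$ has regret $\frac{1}{2}\|Dw - v\|^2 \le \|Dw\|^2 + \|v\|^2$. With $\gamma > 1$, this example and (b) also show that \cite[Theorem 5]{gh} would be false if its inequality were only required to be strict for each nonzero disturbance.

\begin{thebibliography}{99}

\bibitem{basar} T. Ba\c{s}ar and P. Bernhard, \textit{$H^\infty$-Optimal Control and Related Minimax Design Problems}, 2nd ed. Birkh\"auser, 1995.

\bibitem{dgkf} J. C. Doyle, K. Glover, P. P. Khargonekar, and B. A. Francis, ``State-space solutions to standard $H_2$ and $H_\infty$ control problems,'' \textit{IEEE Trans. Automat. Control}, vol. 34, 1989.

\bibitem{gh} G. Goel and B. Hassibi, ``Measurement-feedback control with optimal data-dependent regret,'' arXiv:2209.06425, 2022.

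\bibitem{gh-pathlength} G. Goel and B. Hassibi, ``Online estimation and control with optimal pathlength regret,'' arXiv:2110.12544, 2021.

\bibitem{gh-estimation} G. Goel and B. Hassibi, ``Regret-optimal estimation and control,'' arXiv:2106.12097, 2021.

\bibitem{gh-nehari} G. Goel and B. Hassibi, ``Regret-optimal measurement-feedback control,'' arXiv:2011.12785, 2020.

\bibitem{hajar} J. Hajar, O. Sabag, and B. Hassibi, ``Regret-optimal control under partial observability,'' arXiv:2311.06433, 2023.

\bibitem{hsk} B. Hassibi, A. H. Sayed, and T. Kailath, \textit{Indefinite-Quadratic Estimation and Control}. SIAM, 1999.

\bibitem{ionescu} V. Ionescu, C. Oar\u{a}, and M. Weiss, \textit{Generalized Riccati Theory and Robust Control}. Wiley, 1999.

\bibitem{ksh} T. Kailath, A. H. Sayed, and B. Hassibi, \textit{Linear Estimation}. Prentice Hall, 2000.

\bibitem{knp} P. P. Khargonekar, K. M. Nagpal, and K. R. Poolla, ``$H_\infty$ control with transients,'' \textit{SIAM J. Control Optim.}, vol. 29, 1991.

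\bibitem{liu} J. Liu and P. Seiler, ``Robust regret optimal control,'' arXiv:2307.14297, 2023.

\bibitem{sabag} O. Sabag, G. Goel, S. Lale, and B. Hassibi, ``Regret-optimal LQR control,'' arXiv:2105.01244, 2021.

\bibitem{stoorvogel} A. A. Stoorvogel, \textit{The $H_\infty$ Control Problem: A State Space Approach}. Prentice Hall, 1992.

\bibitem{tadmor} G. Tadmor, ``Worst-case design in the time domain: The maximum principle and the standard $H_\infty$ problem,'' \textit{Math. Control Signals Systems}, vol. 3, 1990.

\bibitem{whittle} P. Whittle, ``Risk-sensitive linear/quadratic/Gaussian control,'' \textit{Adv. Appl. Probab.}, vol. 13, 1981.

\bibitem{willems} J. C. Willems, ``Dissipative dynamical systems, Parts I and II,'' \textit{Arch. Rational Mech. Anal.}, vol. 45, 1972.

\end{thebibliography}

\section{Appendix}

\subsection{The optimal noncausal cost}

\begin{lemma} \label{benchmark-lemma}
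Assume (\ref{assumption}), and let $\eta$ be the $\ell_2$ solution of $\eta^+ = \widetilde{A}\eta + B_ww$. Then $J(\pi_0, w) = \|\Sigma_1^{-1/2}L\eta\|^2$.
\end{lemma}

\begin{proof}
For $(z, u) \in \ell_2(\mathbb{Z})$, let $d$ be the $\ell_2$ solution of $d^+ = \widetilde{A}d + K_1z + B_uu$, and put $T(z, u) = \Sigma_1^{-1/2}(z - Ld)$. Since $A = \widetilde{A} + K_1L$, a sequence $x \in \ell_2$ with $Lx = z$ obeys the dynamics exactly when $x = d + \eta$. The attainable pairs $(Lx, u)$ are therefore the solutions of $T(z, u) = \Sigma_1^{-1/2}L\eta$. It suffices to show that $TT^* = I$, for then the smallest solution has the same norm as the right side.

Summation by parts gives $T^*\Sigma_1^{1/2}\lambda = (\mu, B_u^*\phi^+)$, where $\phi \in \ell_2$ solves $\phi = \widetilde{A}^*\phi^+ - L^*\lambda$ and $\mu = \lambda + K_1^*\phi^+$. As $\phi = A^*\phi^+ - L^*\mu$, the identity (\ref{square}) for $P_1$ reads
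$$|B_u^*\phi^+|^2 + |\mu|^2 + P_1[\phi] - P_1[\phi^+] = \Sigma_1[\lambda].$$
Summing over time shows that $T^*$ is an isometry.
\end{proof}

\subsection{The estimation DARE as a minimization}

As in Steps 2 and 3, we omit the hats and write $N = C^*C - L^*L$.

\begin{lemma} \label{estimation-lemma}
Let $P_e \succeq 0$ have range $\cR$ and pseudo-inverse $\Pi$. Then $P_e$ satisfies the estimation DARE and condition 4 if and only if $\Pi + N$ is positive definite on $\cR$, $\cR = A\cR + \ran B_w$, and (\ref{bellman}) holds. In that case the minimizer in (\ref{bellman}) is $f = \Psi e$, $b = B_w^*\Pi e$ for a linear map $\Psi$ on $\cR$, and condition 3 holds if and only if $\Psi$ is stable and $A$ is stable modulo $\cR$.
\end{lemma}

\begin{proof}
Write $P_e = SS^*$ with $S$ injective and put $M = I + S^*NS$, so that $M[a] = (\Pi + N)[Sa]$. Let $E = \diag(I_r, -I_n)$, so that $N = H^*EH$. The two Schur complements of
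$$\begin{bmatrix} E & HS \\ S^*H^* & -I \end{bmatrix}$$
show that $\diag(R_e, -I)$ is congruent to $\diag(E, -M)$. Hence condition 4 is equivalent to $M \succ 0$. Assume this, and put $A_e = A - K_eH$. The matrix inversion lemma gives $A_e = A(I + P_eN)^{-1}$, so $A_eP_e = ASM^{-1}S^*$. The DARE reads $P_e = A_eP_eA^* + B_wB_w^*$, that is,
$$P_e = ZZ^*, \qquad Z = \begin{bmatrix} ASM^{-1/2} & B_w \end{bmatrix}.$$
This holds exactly when $\cR = \ran Z$ and $\Pi[e] = \min\{|z|^2 : Zz = e\}$ for $e \in \cR$. With $z = (M^{1/2}a, b)$ and $f = Sa$, these are the two remaining properties in the statement.

The minimizer is $z = Z^*\Pi e$, which gives $b = B_w^*\Pi e$ and $\Psi = P_eA_e^*\Pi$. The formula for $A_eP_e$ shows that $A_e$ preserves $\cR$. Its restriction to $\cR$ is the adjoint of $\Psi$ for the inner product $\Pi$. Modulo $\cR$ it agrees with $A$, because $A - A_e = A_eP_eN$ has range in $\cR$. The claim about condition 3 follows.
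\end{proof}

\end{document}
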